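# The Evaluation Horizon Selects the Nash Equilibrium in Multi-Step Value Iteration for Nonzero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-step value iteration evaluates each policy over $H$ steps before improving it. In optimal control, $H$ affects the speed of convergence but not the limit. We ask how the outcome can depend on $H$ in a nonzero-sum game, and we answer this for linear quadratic games. Globally, the dependence is arbitrary. We give one two-player game, with two states and scalar inputs, which has a good and a bad Nash equilibrium with the following property. For every set of horizons, there is an admissible initialization from which the algorithm reaches the good equilibrium for the horizons in the set, and the bad one for all others. Finite and cofinite sets occur robustly. Locally, the dependence has an exact description. The sets of horizons at which an equilibrium can be exponentially stable are precisely the finite intersections of positivity sets of real linear recurrence sequences. Three-player tracking games realize all of them.

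**Index Terms**—approximate dynamic programming, equilibrium selection, linear quadratic games, multi-step value iteration, nonzero-sum games.

## I. Introduction

Feedback Nash equilibria (NE) of nonzero-sum games (NZSGs) are rarely available in closed form, and are usually computed by value iteration (VI) or policy iteration (PI). Between the two lie methods that evaluate each policy over a finite horizon $H$. For a single decision maker, these methods converge to the optimal cost for every $H$ under a simple initialization condition [2], [3].

Tanzanakis and Lygeros [1] carried this scheme over to NZSGs as Q-function-based multi-step VI (MSQVI). Their convergence analysis concerns weakly coupled games. They also show that a longer horizon gives a smaller Q-function after one evaluation, and suggest that it may give better solutions in more general games [1, Cor. 1, Rem. 1]. In their glucose control study, $H=1$ and $H=3$ end at controllers of different quality. This raises a question with no counterpart in optimal control: *in what ways can the equilibrium that is learned depend on the evaluation horizon?*

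For linear quadratic (LQ) games, the literature treats the endpoints $H=1$ and $H=\infty$. Local convergence of PI-type schemes is analyzed in [4], and in continuous time in [5], [6]. Guan et al. [7] ask whether PI and VI reach the same NE, and report agreement in their experiments. Salizzoni et al. [8] show that the initial value matrices select the limit of VI. For policy gradient play, the preconditioner can decide local convergence [9]. The closest work on horizons is [10], where stabilizing and destabilizing prediction horizons of an open-loop receding horizon game are observed numerically to interleave. That work concerns a planning horizon and the stability of the plant, and in its convergent regime the horizon does not affect which equilibrium is approximated. We know of no earlier description of how the limit, or its stability under learning, can vary with the evaluation horizon.

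This work makes three contributions.

1. We construct a fixed two-player LQ game in which every assignment of a good or a bad NE to the horizons $H=1,2,\dots$ is realized by some initialization (Theorem 1).
2. We show that eventually constant assignments occur on open sets of games and initializations. No other assignment can occur when PI converges to an exponentially stable equilibrium (Corollary 1).
3. We characterize the sets of horizons at which an equilibrium of an LQ game can be exponentially stable (Theorem 2).

The first result rests on a fractal basin boundary, a phenomenon described in [11]. Its proof uses graph transforms, cones and bounded distortion, which are standard in hyperbolic dynamics [12]. We prove the estimates that we need.

Section II states the problem. Sections III and IV treat selection and stability, and Section V concludes.

**Notation.** $\mathbb N=\{1,2,\dots\}$ and $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$. The spectral radius is $\rho(\cdot)$, and a matrix is Schur if $\rho<1$. The vectors $e_k$ form the standard basis, and $|I|$ is the length of an interval $I$. With two players, $j$ denotes the opponent of $i$.

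## II. Problem Statement

Fix $\gamma\in(0,1)$. We consider $N$ players with unconstrained dynamics and stage costs

$$x_{k+1}=Ax_k+\sum_{j=1}^N B_ju_{jk},\qquad l_i=(x-r)^TS_i(x-r)+\sum_{j=1}^N u_j^TR_{ij}u_j,$$

where $S_i,R_{ij}\succ0$. Player $i$ minimizes $\sum_k\gamma^kl_i$. In a *regulation game*, $r=0$. In a *tracking game*, $r$ is an arbitrary constant set point on which the policies may depend. We write formulas for regulation games. For tracking games, replace $x,A,B_i,S_i$ by $(x,r)$, $\mathrm{diag}(A,I)$, $[B_i^T\ \,0]^T$ and $[I\ \,{-I}]^TS_i[I\ \,{-I}]$.

Starting from $Q_i^0$ and policies $\mu_i^{-1}$, MSQVI [1, Alg. 1] with horizon $H$ repeats

$$\mu_i^p(x)=\arg\min_{u_i}Q_i^p\big(x,u_i,\mu_{-i}^{p-1}(x)\big),$$

$$Q_i^{p+1}(x,a)=l_i(x,a)+\sum_{m=1}^{H-1}\gamma^ml_i\big(x_m,\mu^p(x_m)\big)+\gamma^HQ_i^p\big(x_H,\mu^p(x_H)\big).$$

Here the trajectory starts at $x$, uses the joint action $a$ once, and then follows $\mu^p$. These steps preserve the forms $\mu_i^p(x)=-K_i^px$ and $Q_i^p(x,a)=l_i(x,a)+\gamma x_1^TP_i^px_1$, where $P_i^p\succeq0$. With $A_K=A-\sum_jB_jK_j$, define

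$$T_{i,K}(P_i)=S_i+\sum_jK_j^TR_{ij}K_j+\gamma A_K^TP_iA_K,$$

$$K_i'=\gamma(R_{ii}+\gamma B_i^TP_iB_i)^{-1}B_i^TP_i\Big(A-\sum_{j\ne i}B_jK_j\Big).$$

Let $\mathcal E(K,P)=(K,(T_{i,K}(P_i))_i)$ and $\mathcal I(K,P)=(K',P)$. Then MSQVI is

$$(K^0,P^0)=\mathcal I(K^{-1},P^0),\qquad (K^{p+1},P^{p+1})=\Phi_H(K^p,P^p),\qquad \Phi_H=\mathcal I\circ\mathcal E^H. \tag{1}$$

When $\sqrt\gamma A_K$ is Schur, the limit $\Phi_\infty$ exists and is the PI map. We call $(K^{-1},P^0)$ *admissible* if it satisfies the initialization condition of [1, Thm. 2] in the matrix form $T_{i,K^0}(P_i^0)\preceq P_i^0$ for all $i$.

**Proposition 1.** The fixed points of $\Phi_H$ with all $P_i\succeq0$ do not depend on $H$. Each is fixed by both $\mathcal E$ and $\mathcal I$, and its policies form an NE with costs $x^TP_ix$.

*Proof.* If $P_i=T_{i,K}^H(P_i)\succeq0$, then $P_i$ bounds all partial sums of player $i$'s cost under $K$. The state weight is positive definite and the reference is discounted, so $\sqrt\gamma A_K$ is Schur. Hence $T_{i,K}^H$ and $T_{i,K}$ have the same unique fixed point, which is the cost matrix of $K$. The equation $K'=K$ then says that $P_i$ is the stabilizing solution of the Riccati equation of player $i$'s best response problem. This LQ problem is detectable, so $K_i$ is optimal. ∎

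**Definition 1.** Such a fixed point $E$ is called an *equilibrium*. Its *stability set* is

$$\Sigma(E)=\{H\in\mathbb N:\rho(D\Phi_H(E))<1\}.$$

This is the set of horizons for which $E$ is locally exponentially stable under (1).

If $N=1$, then $K'$ does not depend on $K$, and $T_{1,K}$ is stationary in $K$ at $E$. Thus $\rho(D\Phi_H(E))=(\gamma\rho(A_K)^2)^H$ and $\Sigma(E)=\mathbb N$.

## III. Equilibrium Selection by the Horizon

For $\varepsilon>0$, let $\mathcal G_\varepsilon$ be the two-player regulation game with $s_1=5$, $s_2=3$ and

$$\sqrt\gamma A=10\sqrt\varepsilon\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad \sqrt\gamma B_i=e_1,\quad S_i=\varepsilon\begin{bmatrix}1&-s_i\\-s_i&26\end{bmatrix},\quad R_{ii}=1,\quad R_{ij}=\frac1{100\varepsilon^2}.$$

The plant is controllable by either player, and it is stable for small $\varepsilon$. The affine space

$$K_i=10\sqrt\varepsilon\,[\,t_i\ \ 0\,],\qquad P_i=S_i+(v_i-\varepsilon)e_1e_1^T \tag{2}$$

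is invariant under $\mathcal E$ and $\mathcal I$. On this space, substitution shows that $\Phi_H$ is

$$v_i^+=\frac{1-\lambda^H}{1-\lambda}\,\ell_i+\lambda^Hv_i,\qquad t_i^+=\frac{v_i^+(1-t_j)-\varepsilon s_i}{1+v_i^+}, \tag{3}$$

where

$$c=1-t_1-t_2,\qquad \lambda=100\varepsilon c^2,\qquad \ell_i=\varepsilon+t_j^2/\varepsilon+100\varepsilon\big[t_i^2+\varepsilon(26-2s_ic)\big].$$

**Theorem 1.** For every sufficiently small $\varepsilon$, the game $\mathcal G_\varepsilon$ has equilibria $E^{\rm g}$ and $E^{\rm b}$ of the form (2) with the following properties.

1. Both stabilize the plant, and $\Sigma(E^{\rm g})=\Sigma(E^{\rm b})=\mathbb N$.
2. For both players, $v_i^{\rm g}\le6\varepsilon$ and $v_i^{\rm b}\ge\varepsilon^{-1/3}$.
3. Let $P^0$ be given by (2) with $v_1^0=v_2^0=\sqrt\varepsilon$. For every set $\mathcal H\subset\mathbb N$ there is $K^{-1}$ such that $(K^{-1},P^0)$ is admissible and MSQVI started there satisfies

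$$\lim_{p\to\infty}(K^p,P^p)=\begin{cases}E^{\rm g},&H\in\mathcal H,\\E^{\rm b},&H\in\mathbb N\setminus\mathcal H.\end{cases}$$

*Proof.* See Appendix I. ∎

The game and the initial Q-functions do not depend on $\mathcal H$. Both players strictly prefer $E^{\rm g}$ at every state with nonzero first coordinate, and at $x=e_1$ the cost ratio is at least $\varepsilon^{-4/3}/6$. With $\mathcal H=\{1\}$, ordinary VI finds the good equilibrium and every longer horizon finds the bad one. From another initialization, the good equilibrium is found exactly when $H$ is prime.

**Corollary 1.**

1. If $\mathcal H$ is finite or cofinite, $K^{-1}$ can be chosen so that the limits in Theorem 1 persist, simultaneously for all $H$, under all sufficiently small perturbations of $(A,B_i,S_i,R_{ij},K^{-1},P^0)$. The two equilibria are replaced by their continuations.
2. In any LQ game, suppose that PI is defined from a given initialization and converges to an equilibrium $E$ with $\rho(D\Phi_\infty(E))<1$. Then MSQVI from that initialization converges to $E$ for all large $H$.

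*Proof.* See Appendix II. ∎

*Remark 1:* In Theorem 1 the first evaluation $v_i^1$ is strictly decreasing in $H$, in agreement with [1, Cor. 1]. That ordering therefore says nothing about the quality of the limit. The game $\mathcal G_\varepsilon$ is strongly coupled, so the result concerns the extension suggested in [1, Rem. 1], and not the weak coupling hypothesis of [1, Thm. 2].

## IV. The Horizons at Which an Equilibrium Is Stable

In Theorem 1 the horizon chooses between two attractors. It can also decide whether an equilibrium attracts at all, and here there is an algebraic constraint.

**Definition 2.** A *linear recurrence sequence* (LRS) is a sequence $\eta_H=a^T\Lambda^Hb$, $H\in\mathbb N$, with $a,b,\Lambda$ real. Its *positivity set* [13] is $\{H:\eta_H>0\}$.

**Theorem 2.** For a set $\mathcal H\subset\mathbb N$, the following are equivalent.

1. $\mathcal H=\Sigma(E)$ for an equilibrium $E$ of some LQ regulation or tracking game.
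2. $\mathcal H$ is a finite intersection of positivity sets.
3. For every $N\ge3$, $\mathcal H=\Sigma(E)$ for an equilibrium $E$ of some $N$-player LQ tracking game.

If $\mathcal H$ is eventually periodic, two players suffice.

*Proof.* See Appendix IV. ∎

For example, an equilibrium can be stable at one prescribed horizon only, at all horizons but one, or exactly when $\cos H>0$. The main step is the following realization result.

**Proposition 2.** Let $\Lambda\in\mathbb R^{d\times d}$. Let $M=[M_{ij}]$ consist of $N\times N$ real blocks of size $d$, with $M_{ii}=0$ and $I-M$ invertible. Put

$$\Theta_H=M+\big(I_N\otimes(\varepsilon\Lambda)^H\big)(I-M).$$

For every sufficiently small $\varepsilon>0$, some $N$-player tracking game has an equilibrium with stability set $\{H:\rho(\Theta_H)<1\}$. The cross weights $R_{ij}\succ0$, $i\ne j$, can be chosen freely.

*Proof.* See Appendix III. ∎

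*Remark 2:* A change of input units makes every $\|B_j\|$ small without changing $R_{ij}R_{jj}^{-1}$ or the stability set. Hence every set in Theorem 2, including the empty set, occurs with $\|B_j\|$ and $\|R_{ij}R_{jj}^{-1}\|$, $i\neq j$, below any prescribed bound. A weak coupling threshold for these two quantities must depend on the remaining data.

## V. Conclusion

In an NZSG, the evaluation horizon can determine what is learned. One game with two states realizes every assignment of two Pareto-ranked equilibria to the horizons, and the possible stability sets are exactly the finite intersections of positivity sets. Both effects occur with exact evaluation and no function approximation.

Several questions remain. We have not computed the threshold on $\varepsilon$ in Theorem 1. We do not know whether a scalar state suffices there, or whether two players realize every set in Theorem 2.

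## Appendix I: Proof of Theorem 1

We show that horizon $H$ acts like PI with the initialization shifted by an amount $d_H$, where $d_{H+1}\ll d_H$. The two basins of PI interlace at all small scales, so the outcomes can be prescribed one horizon at a time.

Throughout, $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$ and are uniform in $H\in\bar{\mathbb N}$. Vector norms are maximum norms unless stated otherwise.

### A. Rescaling

Put $t_i=\varepsilon\tau_i$ and $v_i=\varepsilon\nu_i$. On bounded sets of $(\tau,\nu)$, the map (3) converges in $C^2$, uniformly in $H$, to

$$\Phi_0:\qquad \nu_i^+=1+\tau_j^2,\qquad \tau_1^+=\tau_2^2-4,\qquad \tau_2^+=\tau_1^2-2.$$

In the coordinates $y=\tau_1$ and $w=(\tau_2+2,\ \nu_1-\tau_1-s_1,\ \nu_2-\tau_2-s_2)$,

$$\Phi_0^2(y,w)=\big(g(y),h(w_1),0,0\big),\qquad g(y)=y^4-4y^2,\qquad h(z)=z^2(z-4)^2.$$

For $|z|\le0.006$, the function $h$ and all its iterates satisfy

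$$|h^m|\le6\cdot10^{-4},\qquad |(h^m)'|\le1/5,\qquad |(h^m)''|\le33. \tag{4}$$

Let $W=\{w:\|w\|\le10^{-3}\}$. Let $\mathcal B^{\rm g}$ and $\mathcal B^{\rm b}$ be the open sets of points whose $g$-orbits tend to $0$ and to $+\infty$, respectively.

### B. The two equilibria

**Lemma 1.** Fix compact sets $\mathcal K^{\rm g}\subset\mathcal B^{\rm g}$ and $\mathcal K^{\rm b}\subset\mathcal B^{\rm b}$. For small $\varepsilon$, there are equilibria satisfying parts 1 and 2 of Theorem 1, and they are also exponentially stable for $H=\infty$. For every $H\in\bar{\mathbb N}$ and $*\in\{{\rm g},{\rm b}\}$, each $\Phi_H$-orbit starting in $\mathcal K^*\times W$ converges to $E^*$.

*Proof. The good equilibrium.* The point $\tau=(0,-2)$, $\nu=(5,1)$ is fixed by $\Phi_0$, and the derivative there is nilpotent. In a suitable norm, $\Phi_0$ is a $1/4$-contraction on a ball around it. For small $\varepsilon$, each $\Phi_H$ is a $1/2$-contraction of this ball into itself. Its fixed point $E^{\rm g}$ is independent of $H$ by Proposition 1, and has $v_i\le6\varepsilon$. A fixed iterate of $\Phi_0$ maps $\mathcal K^{\rm g}\times W$ into the interior of the ball, and so does the same iterate of $\Phi_H$.

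*A trapping region.* Let $\kappa=\varepsilon^{1/3}$, $\mathcal J=[\tfrac54\kappa,1-\tfrac32\kappa]$ and

$$\Omega=\{(t,v):-5\varepsilon\le t_i\le1,\ 0\le v_i\le2/\varepsilon\}.$$

On $\Omega$, the functions $\lambda,\lambda^H$ and their derivatives are $O(\varepsilon)$, while $\ell_i$ and its derivatives are $O(1/\varepsilon)$. Hence $v_i^+=t_j^2/\varepsilon+b_i$, where

$$100\varepsilon t_i^2\le b_i=O(1),\qquad \partial_tb_i=O(1),\qquad \partial_vb_i=O(\varepsilon). \tag{5}$$

Write $t=t_j$, $t^+=t_i^+$ and $v=v_i^+$. We need three estimates.

(a) Always $t^+\le1-\frac32\kappa$. Indeed, $1-t^+=t+(1-t+\varepsilon s_i)/(1+v)$, which settles the case $t\ge\frac32\kappa$. If $t=\kappa z<\frac32\kappa$, then

$$\frac{1-t^+}{\kappa}\ge z+\frac{1-O(\kappa)}{z^2+O(\kappa)}>\frac32,$$

because $z\ge-5\kappa^2$ and $\min_{z>0}(z+z^{-2})>1.8$. Also $t^+\ge-5\varepsilon$ and $v\le2/\varepsilon$, so $\Omega$ is invariant.

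(b) If $t\in\mathcal J$, then $v\ge1/\kappa$ and $t^+\ge(1-\kappa)(1-t)-5\varepsilon$. Thus $t^+\in\mathcal J$ and $\max(t,t^+)\ge0.4$.

(c) If $10\varepsilon\le t\le\frac54\kappa$, then $v\ge10t$ and $v/(1+v)\ge5t$. Thus $t^+\ge5t(1-t)-5\varepsilon\ge2t$.

The gains form two chains, $(t_1^0,t_2^1,t_1^2,\dots)$ and $(t_2^0,t_1^1,t_2^2,\dots)$. By (a)–(c), a chain that reaches $[10\varepsilon,1-\frac32\kappa]$ within $\Omega$ eventually stays in $\mathcal J$.

An orbit from $\mathcal K^{\rm b}\times W$ reaches, in a fixed number of steps, a point of $\Omega$ with $10\le\tau_1=O(1)$. So one chain eventually stays in $\mathcal J$, and by (b) it has a term $t_i^p\ge0.4$. The other chain contains $t_j^p$ and $t_i^{p+1}$. By (5), $v_i^{p+1}\ge16\varepsilon$. Therefore either $t_j^p\ge10\varepsilon$, or

$$t_i^{p+1}\ge(1-10\varepsilon)\frac{16\varepsilon}{1+16\varepsilon}-5\varepsilon\ge10\varepsilon.$$

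In both cases the orbit enters the convex invariant set $\Omega'=\mathcal J^2\times[0,2/\varepsilon]^2$.

*Contraction on $\Omega'$.* Take a tangent vector of unit length in the norm $\max_i\max(|\dot t_i|,\varepsilon|\dot v_i|/4)$. By (5), $\dot b_i=O(1)$, and so $\varepsilon|\dot v_i^+|/4\le\frac12+O(\varepsilon)$. With $q=1-t+\varepsilon s_i\in(0,1]$,

$$\dot t^+=\Big[-\frac v{1+v}+\frac{2tq}{\varepsilon(1+v)^2}\Big]\dot t+\frac{q\,\dot b_i}{(1+v)^2}.$$

The positive term in the bracket is at most $2\varepsilon/t^3\le1.024\le2v/(1+v)$. Since $1/\kappa\le v\le2/\varepsilon$,

$$|\dot t^+|\le1-\frac1{1+v}+\frac{O(1)}{(1+v)^2}\le1-\frac\varepsilon6.$$

So $\Phi_H$ is a contraction of $\Omega'$. Its fixed point $E^{\rm b}$ is independent of $H$ and has $v_i\ge1/\kappa$.

*Directions transverse to (2).* These have coordinates $k_i=K_ie_2$ and $(P_i-S_i)e_2$. Since $Ae_2=0$, we have $k_i^+=-k_jv_i^+/(1+v_i^+)$. Moreover, $(P_i^+-S_i)e_2=0$ whenever $k_1=k_2=0$. The transverse eigenvalues at either equilibrium are therefore $0$ and $\pm\prod_i(v_i/(1+v_i))^{1/2}$, all of modulus less than one. Finally, $\rho(A_K)=O(\sqrt\varepsilon)$ at both equilibria. ∎

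### C. Five branches of the quartic

The nonzero fixed points of $g$ are the roots of $y^3-4y-1$. They are $-1.860\ldots$, $\alpha=-0.254\ldots$ and $\beta=2.1149\ldots$. We have $(\alpha,-\alpha)\subset\mathcal B^{\rm g}$. If $|y|>\beta$, then $g(y)>|y|$ and $y\in\mathcal B^{\rm b}$.

Let $U=[\beta-10^{-3},\beta+10^{-3}]$. On $U$ we have $20.8\le g'\le21$ and $|g''|\le46$. For a map $f$ without critical points, put $\mathrm{nl}(f)=\sup|f''|/|f'|^2$. The chain rule gives

$$\mathrm{nl}(f_2\circ f_1)\le\mathrm{nl}(f_2)+\mathrm{nl}(f_1)/\inf|f_2'|. \tag{6}$$

A *branch* is a pair $(V,m)$, with $V\subset U$ a compact interval, such that $f=g^m|_V$ maps $V$ onto a neighborhood of $U$, $|f'|\ge20$ and $\mathrm{nl}(f)\le1/2$. We call $(U,1)$ the *waiting branch*.

**Lemma 2.** There is $\delta>0$ such that, for each $*\in\{{\rm g},{\rm b}\}$ and $\sigma\in\{+1,-1\}$, some branch $(V_{*,\sigma},m_{*,\sigma})$ satisfies

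$$V_{*,\sigma}+\sigma[\delta/300,\delta]\subset\mathcal B^*\cap U. \tag{7}$$

*Proof.* Let $\mathcal Z$ be the set of iterated preimages of $\beta$. It is symmetric and contains $\pm\beta$. The inverse branch $\chi(y)=-\sqrt{2-\sqrt{4+y}}$ is increasing on $(-4,0)$, and $\chi^n(-\beta)$ increases to $\alpha$. So $\pm\alpha$ and $\pm\beta$ lie in $\overline{\mathcal Z}$.

The basin $\mathcal B^{\rm g}$ adjoins $\alpha$ on the right and $-\alpha$ on the left. The basin $\mathcal B^{\rm b}$ adjoins $\beta$ on the right and $-\beta$ on the left. The inverse branch $\psi(y)=\sqrt{2+\sqrt{4+y}}$ is increasing, preserves $\mathcal Z$ and both basins, and its iterates converge to $\beta$. Applying a high iterate of $\psi$ gives $\delta>0$ and points $y_{*,\sigma}\in\overline{\mathcal Z}\cap\operatorname{int}U$ with

$$y_{*,\sigma}+\sigma(0,\delta]\subset\mathcal B^*\cap\operatorname{int}U.$$

Thus (7) holds for every interval inside some neighborhood of $y_{*,\sigma}$.

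Choose $y$ in this neighborhood with $g^k(y)=\beta$. The critical orbits of $g$ tend to $0$ or $\infty$, so $(g^k)'(y)\ne0$. Let $V$ be the interval around $y$ that $g^k$ maps diffeomorphically onto $\psi^l(U)$, and let $m=k+l+1$. As $l\to\infty$, $V$ shrinks to $y$ and $\inf_V|(g^m)'|\to\infty$. By (6), $\limsup_l\mathrm{nl}(g^m|_V)\le\frac{46}{400}\cdot\frac{20}{19}<\frac12$. So a large $l$ gives the required branch. ∎

We fix these four *exit branches*. We apply Lemma 1 with $\mathcal K^*$ equal to the union over $\sigma$ of the left sides of (7). None of these choices depends on $\varepsilon$.

### D. The orbits of policy iteration

For $\theta\in U$, choose $K^{-1}$ of the form (2) so that

$$\tau^0=(-\theta,\ \theta-\beta-2.005),\qquad \nu_1^0=\nu_2^0=\varepsilon^{-1/2}.$$

This is possible because $t_i^0$ is a nonconstant affine function of the opponent's initial gain. The initialization is admissible, since $\ell_i+\lambda v_i^0=O(\varepsilon)<v_i^0$. The initial value of $\lambda$ does not depend on $\theta$, and equals

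$$\lambda_0=100\varepsilon\big(1+(\beta+2.005)\varepsilon\big)^2.$$

Let $F=\Phi_\infty^2$. Call the graph of a $C^2$ map $\phi:U\to W$ *flat* if $\|\phi'\|\le1/10$ and $\|\phi''\|\le1$. For a flat graph and one of the five branches $(V,m)$, write $F^m(y,\phi(y))=(\tilde f(y),G(y))$ for $y\in V$. By $C^2$ convergence and (4), for small $\varepsilon$ the image of $\tilde f$ contains $U$, and

$$|\tilde f'|\ge19,\quad \mathrm{nl}(\tilde f)\le0.6,\quad \|G\|\le10^{-3},\quad \|G'\|\le\tfrac14,\quad \|G''\|\le34. \tag{8}$$

These bounds are uniform over flat graphs. Also $\tilde f'=O(1)$, and $20\le\tilde f'\le22$ for the waiting branch. The first two derivatives of $G\circ\tilde f^{-1}$ are bounded by $1/76$ and $34/361+0.6/76$. So the part of the image curve over $U$ is again a flat graph.

Since $\Phi_\infty$ ignores $\nu^0$, the image of the initial curve under $F$ is $C^2$-close to

$$\theta\mapsto\big(g(\theta),h(\theta-\beta-0.005),0,0\big).$$

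It too satisfies (8), so its part over $U$ is a flat graph $X_0(\xi)=(\xi,\phi_0(\xi))$. From now on we label initializations by $\xi\in U$. Put $X_n=F^n\circ X_0$, and let $y_n$ be its first coordinate.

We define *cylinders* recursively. The pair $(U,0)$ is a cylinder. If $(I,n)$ is a cylinder and $(V,m)$ is one of the five branches, then *following* that branch gives the cylinder

$$\big(\{\xi\in I:y_n(\xi)\in V,\ y_{n+m}(\xi)\in U\},\ n+m\big).$$

By induction using (6) and (8), $X_n(I)$ is a flat graph, and $y_n:I\to U$ is a diffeomorphism with $\mathrm{nl}(y_n)\le1$. Hence $\log|y_n'|$ varies by at most $|U|=0.002$, and

$$0.99\,|U|/|I|\le|y_n'|\le1.01\,|U|/|I|\quad\text{on }I. \tag{9}$$

Following the waiting branch preserves the sign of $y_n'$ and divides $|I|$ by a factor in $[19,23]$. Following an exit branch divides $|I|$ by at most a constant $C_0$ independent of $\varepsilon$.

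### E. The horizon acts as a shift

Put $d_H=5\varepsilon^{-1/2}\lambda_0^H$ and $d_\infty=0$. Note that $d_H\le d_1=O(\sqrt\varepsilon)$. Let $Y_n^H(\xi)$ be the state of MSQVI with horizon $H$ after $2n+2$ iterations, so that $Y_n^\infty=X_n$.

**Lemma 3.** For small $\varepsilon$, the following holds for all cylinders $(I,n)$ and all $H\in\bar{\mathbb N}$. If $[\xi,\xi+2d_H]\subset I$, then

$$Y_n^H(\xi)\in y_n\big(\xi+[d_H/2,\,3d_H/2]\big)\times W.$$

*Proof.* The case $H=\infty$ is immediate. Let $H$ be finite and write $d=d_H$.

*Later evaluations contribute little.* We claim that $\lambda\le\lambda_0$ along the PI orbit of every parameter in $I$, up to $X_n$. Each branch of this orbit ends over $U$, and $g(y)>|y|$ for $|y|>\beta$. Comparing with $\Phi_0$ one branch at a time gives, at even iterations $p\ge2$,

$$|\tau_1|\le\beta+10^{-3}+o(1),\qquad |\tau_2+2|\le10^{-3}.$$

At odd iterations, $\tau_1+\tau_2>-3$. So the sum $\tau_1+\tau_2$ is bounded and never falls below its initial value $-\beta-2.005$. This proves the claim.

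By (3), $\Phi_H-\Phi_\infty=O(\lambda^H)$ on bounded sets. Along these orbits, therefore,

$$\Phi_H-\Phi_\infty=O(\lambda_0^H)=o(d). \tag{10}$$

*The first evaluation.* After one iteration, $\nu_i$ exceeds its PI value by

$$\lambda_0^H\big(\varepsilon^{-1/2}-O(1)\big)=(1+o(1))\,d/5.$$

The same is then true of $\tau_i$. By (10), one more iteration gives

$$Y_0^H(\xi)-X_0(\xi)=\tfrac25d\,(\tau_2^1,\tau_1^1,0,0)+o(d).$$

Here $\tau_2^1\in[2.46,2.48]$ and $|\tau_1^1|\le0.03$. Hence $\|Y_0^H(\xi)-X_0(\xi)-de_1\|\le d/20$. Also, the $w$-part of $Y_0^H(\xi)$ lies in $W$, by (4).

*Comparison.* Let $X^\pm$ be the PI orbits with parameters $\xi+d\pm d/2$, and let $Y$ be the horizon-$H$ orbit of $\xi$. We claim that the following hold at time $0$ and after each branch of the cylinder:

- The $w$-part of $Y$ lies in $W$.
- The first coordinate of $Y$ lies between those of $X^-$ and $X^+$.
- Each difference $(\Delta y,\Delta w)=Y-X^\pm$ satisfies $|\Delta y|\ge\max(d/3,\|\Delta w\|)$.

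At time $0$, the two values of $\Delta y$ have opposite signs, with $|\Delta y|\ge0.45d$. Flatness gives $\|\Delta w\|\le0.2d$.

Suppose the claim holds before a branch $(V,m)$. Then all three points lie in the convex set $V\times W$. Apply $C^1$ convergence to $\Phi_H^{2m}(Y)-\Phi_H^{2m}(X^\pm)$, and (10) to $\Phi_H^{2m}(X^\pm)-F^m(X^\pm)$. This gives

$$\Phi_H^{2m}(Y)-F^m(X^\pm)=\Phi_0^{2m}(Y)-\Phi_0^{2m}(X^\pm)+o(|\Delta y|).$$

The error is uniform because there are only five branches. So each $\Delta y$ is multiplied by a factor of modulus at least $19$, with the sign of $(g^m)'$ on $V$. By (4), the new $\|\Delta w\|$ is at most the old $|\Delta y|$, and the new $w$-part lies in $W$. This proves the claim, and the lemma follows at time $n$. ∎

### F. Prescribing the outcomes

Fix $\varepsilon$ so small that all the above holds, $d_1\le\delta/4$ and $C_0\lambda_0\le1$. Given $\mathcal H$, we construct nested cylinder intervals $U=I_1\supset I_2\supset\cdots$ such that

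$$d_H|U|/|I_H|\le\delta/4, \tag{11}$$

and such that horizon $H$ has its prescribed limit for every $\xi\in I_{H+1}$.

Suppose $I_H$ is given, and let $E^*$ be the limit prescribed for $H$. Follow the waiting branch zero or more times, until the resulting cylinder $(I',n)$ satisfies

$$\delta/100\le d_H|U|/|I'|\le\delta/4.$$

This window cannot be skipped, since each step multiplies the middle term by a factor in $[19,23]$. Let $\sigma$ be the sign of $y_n'$. Obtain $I_{H+1}$ from $I'$ by following the exit branch indexed by $(*,\sigma)$. Since $d_{H+1}=\lambda_0d_H$ and $C_0\lambda_0\le1$, condition (11) holds for $H+1$.

Let $\xi\in I_{H+1}$. Then $y_n(\xi)\in V_{*,\sigma}$, and $y_n(\xi)+\sigma\delta\in U$ by (7). It follows from (9) that

$$[\xi,\xi+3d_H]\subset I',\qquad y_n\big(\xi+[d_H/2,3d_H]\big)\subset y_n(\xi)+\sigma[\delta/300,\delta]\subset\mathcal K^*. \tag{12}$$

Lemma 3 gives $Y_n^H(\xi)\in\mathcal K^*\times W$, and Lemma 1 gives convergence to $E^*$.

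The nested compact intervals $I_H$ have a common point. The corresponding $K^{-1}$ proves part 3 of the theorem. ∎

## Appendix II: Proof of Corollary 1

Give $\bar{\mathbb N}$ its usual compact topology. Where $\sqrt\gamma A_K$ is Schur, $\Phi_H$ and $D\Phi_H$ are jointly continuous in $H\in\bar{\mathbb N}$, in $(K,P)$ and in the game data.

Suppose that an orbit in this region converges to an equilibrium $E$ with $\rho(D\Phi_H(E))<1$. In finitely many steps, it enters the interior of a ball around $E$ on which $\Phi_H$ is a contraction in a suitable norm. The contraction and the entry both persist under small changes of the horizon, the data and the initialization. By Proposition 1, the perturbed fixed point does not depend on the horizon. So convergence to the continuation of $E$ is an open condition. Taking $H=\infty$ proves part 2.

For part 1, let the prescribed limit be $E^*$ for all $H\ge m$. Run the construction of Appendix I-F through step $m$. Pick $\xi_0\in I_{m+1}$ and set $\xi=\xi_0+d_m$.

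By (12), $\xi\in I_m$, so all horizons below $m$ have their prescribed limits. For $m\le H\le\infty$, we have $[\xi,\xi+2d_H]\subset I'$ and

$$\xi+[d_H/2,3d_H/2]\subset\xi_0+[d_m/2,3d_m].$$

By (12) and Lemmas 1 and 3, all these horizons converge to $E^*$. Every orbit considered has $\lambda=O(\varepsilon)$ throughout. Openness at each $H\in\bar{\mathbb N}$ and compactness of $\bar{\mathbb N}$ now give one neighborhood that works for all horizons. ∎

## Appendix III: Proof of Proposition 2

Write $x=(x^{(0)},\dots,x^{(N)})$ with blocks in $\mathbb R^d$, and let $B_0,\dots,B_N$ be the block injections. Define

$$\Gamma=B_0\Lambda+\sum_{j=1}^NB_j,\qquad A=\frac\varepsilon\gamma B_0\Gamma^T,\qquad D_{ij}=-2(I-\varepsilon\Lambda)M_{ij},\qquad R_{ii}=\gamma I.$$

Define $\hat P_i$ and $S_i$ by

$$x^T\hat P_ix=\|x\|_2^2+\Big\|x^{(0)}+\varepsilon^{-1}\sum_{j=1}^ND_{ij}x^{(j)}\Big\|_2^2,\qquad S_i=\hat P_i-\gamma A^T\hat P_iA.$$

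Then $S_i=\hat P_i-(2\varepsilon^2/\gamma)\Gamma\Gamma^T\succ0$ for small $\varepsilon$. Since $D_{ii}=0$, for players $i$ and $j$ we have

$$\hat P_iB_i=B_i,\quad B_i^TA=0,\quad B_i^T\Gamma=I,\quad \gamma A^T\Gamma=\varepsilon\Gamma\Lambda,\quad \gamma A^T\hat P_iB_j=\Gamma D_{ij}. \tag{13}$$

Split the gains and value matrices of the tracking game into the groups $(K^x,P^{xx})$, $(K^r,P^{xr})$ and $P^{rr}$. The update of each group depends only on itself and on earlier groups. So $D\Phi_H$ is block triangular.

*First group.* By (13), the point $K^x=0$, $P_i^{xx}=\hat P_i$ is fixed. At this point, improvement and one evaluation step linearize to

$$\dot K_i'=\tfrac12B_i^T\dot P_iA,\qquad \dot P_i\mapsto\gamma A^T\dot P_iA-\sum_j\big(\Gamma D_{ij}\dot K_j+(\Gamma D_{ij}\dot K_j)^T\big).$$

Since $A=O(\varepsilon)$, uniformly in $H$ we get

$$\|\dot P^+\|=O(\varepsilon^2\|\dot P\|+\|\dot K\|),\qquad \|\dot K^+\|=O(\varepsilon\|\dot P^+\|).$$

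This diagonal block therefore has spectral radius $O(\varepsilon)$.

*Second group.* With the first group at its fixed point, the two steps are affine:

$$(K_i^r)'=\tfrac12B_i^TP_i^{xr},\qquad P_i^{xr}\mapsto-S_i+\varepsilon\Gamma B_0^TP_i^{xr}-\sum_j\Gamma D_{ij}K_j^r.$$

The linear part of $\Phi_H$ on this group has its range in the subspace where $P_i^{xr}=\Gamma\omega_i$ and $K_i^r=\omega_i/2$ for some matrices $\omega_i$. By (13), it acts on this subspace as

$$\omega_i^+=(\varepsilon\Lambda)^H\omega_i-\frac12\sum_{m=0}^{H-1}(\varepsilon\Lambda)^m\sum_jD_{ij}\omega_j=(\varepsilon\Lambda)^H\omega_i+\big(I-(\varepsilon\Lambda)^H\big)\sum_jM_{ij}\omega_j.$$

This is $\Theta_H$ applied to each column. So the block has the same nonzero eigenvalues as $\Theta_H$. The matrix $I-\Theta_1=(I-I_N\otimes\varepsilon\Lambda)(I-M)$ is invertible, and hence the affine map has a fixed point for $H=1$.

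*Third group.* The update is affine with linear part $\gamma^HI$, so it has a fixed point and is stable.

We have found a fixed point $E$ of $\Phi_1$. Its discounted closed loop is Schur, so its value matrices are cost matrices and are positive semidefinite. Thus $E$ is an equilibrium, and $\rho(D\Phi_H(E))<1$ exactly when $\rho(\Theta_H)<1$. The cross weights enter none of the three diagonal blocks. ∎

## Appendix IV: Proof of Theorem 2

The implication 3) ⇒ 1) is immediate.

*1) ⇒ 2).* Both $\mathcal E$ and $\mathcal I$ fix $E$, so

$$D\Phi_H(E)=D\mathcal I(E)\,\big(D\mathcal E(E)\big)^H.$$

Each entry is therefore an LRS. By the Schur–Cohn criterion [14], a real matrix of a given size is Schur if and only if finitely many fixed real polynomials in its entries are positive. Constants are LRS, and so are sums and products of LRS, by direct sums and Kronecker products. This proves 2).

*2) ⇒ 3).* First take a single LRS $\eta_H=a^T\Lambda_0^Hb$. Appending a zero block to $\Lambda_0$, we can arrange $a^Tb=1$ without changing $\eta_H$ for $H\ge1$. After a change of basis, $a=b=e_1$. So $\eta_H=(\Lambda_0^H)_{11}$, where $\Lambda_0$ has size $1+q$. Put

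$$\Lambda=\Lambda_0\oplus0_q,\qquad Z=\begin{bmatrix}I_q&I_q\\-I_q&-I_q\end{bmatrix},\qquad M_0=(-1)\oplus\tfrac12Z,$$

and let $L_H=M_0+(\varepsilon\Lambda)^H(I-M_0)$.

Since $Z^2=0$, the matrix $M_0$ has the simple eigenvalue $-1$, and its other eigenvalues vanish. For small $\varepsilon$ and all $H$, the matrix $L_H$ thus has one real eigenvalue near $-1$, while the others have modulus below $1/2$. Consequently, $L_H$ is Schur if and only if $\det(I+L_H)>0$.

We have $\det(I-M_0)=2$ and $(I+M_0)(I-M_0)^{-1}=0\oplus(I+Z)$. Hence

$$\det(I+L_H)=2\det\begin{bmatrix}\varepsilon^H\eta_H&*&0\\ *&*&I_q\\0&-I_q&0\end{bmatrix}=2\varepsilon^H\eta_H,$$

because the last block row and column eliminate the starred blocks. So $L_H$ is Schur exactly when $\eta_H>0$. For a finite intersection of positivity sets, take direct sums of the pairs $(\Lambda,M_0)$.

Now let $N\ge3$ and $\Pi=(\mathbf 1\mathbf 1^T-I_N)/(N-1)$, where $\mathbf 1$ is the all-ones vector. The matrix $\Pi$ has zero diagonal and eigenvalues $1$ and $-1/(N-1)$. Thus $M=\Pi\otimes M_0$ satisfies the hypotheses of Proposition 2. Diagonalizing $\Pi$ splits $\Theta_H$ into $L_H$ and $N-1$ other blocks. As $\varepsilon\to0$, these converge uniformly in $H$ to the Schur matrix $-M_0/(N-1)$. Hence, for small $\varepsilon$, $\rho(\Theta_H)<1$ exactly when $H\in\mathcal H$. Proposition 2 gives 3).

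*Two players.* Let $\mathcal H$ be eventually periodic. The sequence $\eta_H$ equal to $1$ on $\mathcal H$ and $-1$ elsewhere is an LRS, so we can write $\eta_H=(\Lambda^H)_{11}$. Take $M_{12}=-M_{21}=e_1e_1^T$.

Then $M$ is skew-symmetric, and its nonzero eigenvalues are the simple pair $\pm\mathrm i$. A unit eigenvector for $\mathrm i$ is $(e_1,\mathrm ie_1)/\sqrt2$. By first-order perturbation of a simple eigenvalue, the corresponding eigenvalue of $\Theta_H$ is

$$\mathrm i+(1-\mathrm i)\varepsilon^H\eta_H+O\big((\varepsilon\|\Lambda\|)^{2H}\big).$$

Its modulus is $1-\varepsilon^H(\eta_H+o(1))$, uniformly in $H$. The remaining eigenvalues are its conjugate and eigenvalues near zero. So $\Theta_H$ is Schur exactly when $H\in\mathcal H$, and Proposition 2 completes the proof. ∎

## References

[1] A. Tanzanakis and J. Lygeros, "Multi-step optimal tracking control of unknown nonzero-sum games based on least squares and linear programming: An application to a fully-automated, dual-hormone artificial pancreas," arXiv:2311.03063, 2023.

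[2] M. L. Puterman and M. C. Shin, "Modified policy iteration algorithms for discounted Markov decision problems," *Management Science*, vol. 24, 1978.

[3] B. Luo, D. Liu, T. Huang, X. Yang, and H. Ma, "Multi-step heuristic dynamic programming for optimal control of nonlinear discrete-time systems," *Information Sciences*, vol. 411, 2017.

[4] B. Nortmann, A. Monti, M. Sassano, and T. Mylvaganam, "Nash equilibria for linear quadratic discrete-time dynamic games via iterative and data-driven algorithms," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[5] K. Handwerker, F. Thömmes, L. Günther, B. Varga, and S. Hohmann, "Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent noise," arXiv:2608.17940, 2026.

[6] K. Handwerker, L. Günther, F. Thömmes, B. Varga, and S. Hohmann, "Coupled-improvement policy iteration in linear-quadratic stochastic differential games with state- and control-dependent noise," arXiv:2611.37634, 2026.

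[7] Y. Guan, G. Salizzoni, M. Kamgarpour, and T. H. Summers, "A policy iteration algorithm for N-player general-sum linear quadratic dynamic games," arXiv:2410.03106, 2024.

[8] G. Salizzoni, S. Hall, and M. Kamgarpour, "Bridging finite and infinite-horizon Nash equilibria in linear quadratic games," arXiv:2508.20675, 2025.

[9] F. Thömmes, L. Günther, K. Handwerker, B. Varga, and S. Hohmann, "On policy gradient dynamics in linear quadratic games," arXiv:2612.18251, 2026.

[10] G. Salizzoni, S. Hall, B. Nortmann, and M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437, 2026.

[11] S. W. McDonald, C. Grebogi, E. Ott, and J. A. Yorke, "Fractal basin boundaries," *Physica D*, vol. 17, 1985.

[12] J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge University Press, 1993.

[13] J. P. Bell and S. Gerhold, "On the positivity set of a linear recurrence sequence," *Israel J. Math.*, vol. 157, 2007.

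[14] E. I. Jury, *Theory and Application of the z-Transform Method*. Wiley, 1964.
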